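# The Price of Normalizing Cooldown Weights in Federated Learning with Energy Harvesting Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Aygün, Kazemi, Gündüz and Duman weight the update of an energy harvesting device by its cooldown, the time since its previous energy arrival, and normalize the weights to sum to one. Cooldown weights are unbiased before normalization, but in general not after it. We determine how much bias normalization forces when only the current cooldowns are available. Suppose that the arrival rate of every device is at least $\rho$ times its share of the data. We compute the worst-case bias of their rule exactly; it behaves as $2/\rho$. The best rule of the same architecture, with local multipliers and a division at the server, has bias $\exp(-(2+o(1))\sqrt{\pi\rho})$. The best rule with nonnegative weights has bias $\exp(-(1+o(1))\rho)$, and knowing the rates would not improve this exponent. If negative weights are allowed, an explicit normalized rule that can be computed over the air has no bias at all.

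**Index Terms**—Federated learning, energy harvesting devices, over-the-air aggregation, participation bias, ratio estimators.

## I. Introduction

In federated learning (FL), mobile devices (MDs) train a common model by sending local updates to a parameter server (PS). An MD that runs on harvested energy takes part only when energy arrives. If the PS simply averages what it receives, the model favors the data of the MDs that harvest most often.

Güler and Yener [1] correct this by dividing each update by the arrival rate of its sender. For over-the-air (OTA) aggregation with blind transmitters [2], Aygün, Kazemi, Gündüz and Duman [3] propose a rule that needs no rates. Each MD multiplies its update by its data share and its cooldown, and the PS divides the received sum by the sum of the multipliers. They report that this division makes training faster and steadier. Their theorem assumes equal rates and shares, and their experiments use identically distributed data, so neither tests whether the normalized weights are unbiased.

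Normalizing over the participants is known to change the objective [4], [5]. The usual remedy gives up normalization and uses known or estimated rates [4], [6], [7]. Cooldown weights also appear in [8], and in [9], where each MD keeps its own copy of the model and the copies are mixed by implicit gossip. To our knowledge, none of these works asks how small the bias of normalized weights can be when they depend only on the cooldowns.

We answer this question for the rule of [3] and for three nested classes of rules that contain it. The constructions borrow from survey sampling. Our signed rule has the form of the Hartley–Ross ratio estimator [10], designed for simple random sampling, and our nonnegative rule uses a leave-one-out correction in the manner of Mickey [11]. Both are related to the fair contention resolution of Feige and Vondrák [12], which uses known request probabilities. Here the probabilities are unequal and unknown, and each is seen through one waiting time. For local multipliers, we use random scores as in order sampling [13] and reduce the problem to an extremal problem for Laplace transforms. The three-lines theorem is used for a related extremal problem in [14].

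Section II gives the model and Section III defines the rules. Section IV contains the main theorem, Section V gives numerical examples, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. FL Setup

There are $M$ MDs with losses $F_m$ and data shares $p_m>0$, where $\sum_m p_m=1$. The objective is $F=\sum_m p_mF_m$. In round $t$, the MDs in a set $\mathcal S_t$ send updates $\mathbf v_m(t)$, and the PS sets

$$\boldsymbol\theta(t+1)=\boldsymbol\theta(t)+\sum_{m\in\mathcal S_t}a_m(t)\,\mathbf v_m(t).\tag{1}$$

With equal path losses, the combiner of [2], [3] delivers this sum with a zero-mean error. The channel therefore does not change the mean weights, which are our subject.

### B. Energy Harvesting Devices

The arrivals $E_m(t)$, $t\in\mathbb Z$, are independent Bernoulli variables with unknown means $\alpha_m\in(0,1]$, and $\mathcal S_t=\{m:E_m(t)=1\}$. The cooldown is

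$$c_m(t)=\min\{c\ge1:E_m(t-c)=1\}.$$

We drop $t$ when discussing one round. The cooldown is geometric with mean $1/\alpha_m$ and is independent of $E_m$, so $\mathbb E[c_mE_m]=1$.

Put $\lambda_m=\alpha_m/p_m$. A system has *margin* $\rho$ if $\lambda_m\ge\rho$ for every $m$. For equal shares, this means $M\min_m\alpha_m\ge\rho$. In any system with margin $\rho$,

$$p_m\le 1/\rho,\qquad \Pr(\mathcal S=\emptyset)\le e^{-\rho}.\tag{2}$$

An MD can smooth its cooldown without knowing its rate. It draws a sum $\Gamma_m$ of $c_m$ independent unit exponentials and sets $x_m=p_m\Gamma_mE_m$. Given $E_m=1$, the variable $x_m$ is exponential with rate $\lambda_m$. Hence

$$\mathbb E[E_m\,g(x_m)]=p_m\,\mathcal L_{\lambda_m}g,\qquad \mathcal L_\lambda g\triangleq\lambda^2\int_0^\infty g(x)e^{-\lambda x}\,dx.\tag{3}$$

Note that $\mathcal L_\lambda[x]=1$ and $\mathcal L_\lambda[g(sx)]=s\,\mathcal L_{\lambda/s}g$.

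## III. Normalized Aggregation with Cooldowns

A *rule* assigns weights $a_m$ to the participants as a possibly randomized function of $(p_j,c_j)_{j\in\mathcal S}$. The weights must sum to one whenever $\mathcal S\ne\emptyset$, and $a_m=0$ for $m\notin\mathcal S$. Its effective shares and its *bias* are

$$w_m=\mathbb E[a_m\mid\mathcal S\ne\emptyset],\qquad b=\max_m\,(1-w_m/p_m).$$

Thus $b$ is the largest fraction of its share that any MD loses, and $b=0$ exactly when $w=p$. We write $B(\rho)$ for the supremum of the bias of a rule over all systems with margin $\rho$.

A rule is *convex* if its weights are nonnegative. It is a *multiplier rule* if

$$a_m=\frac{W_m}{\sum_{j\in\mathcal S}W_j},$$

where each participant independently draws $W_m>0$ from a law that depends only on $(p_m,c_m)$. The rule of [3] is the multiplier rule $W_m=p_mc_m$.

We also introduce the following *signed rule*. Let $k=|\mathcal S|$. A lone participant gets weight one. For $k\ge2$ and $m\in\mathcal S$,

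$$a_m=p_mc_m+\frac1k\Big(1-\sum_{j\in\mathcal S}p_j\Big)-\frac1{k-1}\sum_{j\in\mathcal S\setminus\{m\}}p_j(c_j-1).\tag{4}$$

In words, an absent MD lends its share equally to the participants. When it returns, it takes back its missed shares equally from the others who are then present. For equal shares, (4) reads

$$a_m=\frac1k+\frac{c_m-\bar c_{-m}}{M},$$

where $\bar c_{-m}$ is the mean cooldown of the other participants.

Besides $(p_m,c_m)$, the weight (4) involves only the three scalars $k$, $\sum_{\mathcal S}p_j$ and $\sum_{\mathcal S}p_jc_j$. If the PS collects and broadcasts them, one OTA sum gives the aggregate.

## IV. Bias and Convergence Analysis

**Theorem 1.** *Let $X$ be a unit exponential variable. All asymptotics are for $\rho\to\infty$.*

*(a) For the rule of [3],*
$$B(\rho)=\mathbb E\Big[\frac{X^2}{\rho+X}\Big]\sim\frac2\rho .$$

*(b) Over all multiplier rules,*
$$\inf B(\rho)=\exp\!\big(-(2+o(1))\sqrt{\pi\rho}\,\big).$$

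*(c) Over all convex rules,*
$$e^{-\rho}\le\inf B(\rho)\le\exp\!\big(-\rho+O(\rho^{2/3}\log^{1/3}\rho)\big).$$
*The lower bound also holds if the weights may depend on the rates and on the whole past.*

*(d) The signed rule (4) has zero bias in every system.*

*Proof:* We treat the four parts in the following lemmas.

**Lemma 1.** *Part (a) holds for every $\rho>0$.*

*Proof:* The variable $R=\sum_{j\ne m}p_jc_jE_j$ is independent of MD $m$ and has mean at most one. Apply Jensen's inequality first in $R$ and then in $\Gamma_m$:

$$w_m\ge\alpha_m\mathbb E\frac{p_mc_m}{p_mc_m+R}\ge\alpha_m\mathbb E\frac{p_mc_m}{p_mc_m+1}\ge\alpha_m\mathbb E\frac{p_m\Gamma_m}{p_m\Gamma_m+1}=p_m\,\mathbb E\frac{\lambda_mX}{\lambda_m+X}.$$

The last expectation increases with $\lambda_m$, and at $\lambda_m=\rho$ it equals $1-\mathbb E[X^2/(\rho+X)]$.

For sharpness, take equal shares, $\alpha_1=\rho/M$, and all other rates equal to one. Then $w_1/p_1=\rho\,\mathbb E[c_1/(c_1+M-1)]$. As $M\to\infty$, $c_1/M$ converges in law to $X/\rho$, so the bound is attained in the limit. ∎

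**Lemma 2.** *Fix vectors $\mathbf v_1,\dots,\mathbf v_M$ with pairwise distances at most $D$. Let $\bar{\mathbf v}=\sum_mp_m\mathbf v_m$, and let $\hat{\mathbf v}=\sum_ma_m\mathbf v_m$ under the signed rule. In a system with margin $\rho$,*

$$\mathbb E[\hat{\mathbf v}\mid\mathcal S\ne\emptyset]=\bar{\mathbf v},\qquad \mathbb E\big[\|\hat{\mathbf v}-\bar{\mathbf v}\|^2\,\mathbf 1_{\mathcal S\ne\emptyset}\big]\le\frac{3D^2}{\rho}.$$

*Proof:* For every MD $j$, present or not, let $y_j=p_j(c_jE_j-1)$. Let $\mathbf V_j$ be $\mathbf v_j$ minus the average of the vectors indexed by $\mathcal S\setminus\{j\}$, with $\mathbf V_j=0$ if that set is empty. Comparing coefficients in the cases $k=0$, $k=1$ and $k\ge2$ gives

$$(\hat{\mathbf v}-\bar{\mathbf v})\,\mathbf 1_{\mathcal S\ne\emptyset}=\sum_{j=1}^My_j\mathbf V_j.\tag{5}$$

Each $y_j$ has mean zero and is independent of $\mathbf V_j$. This proves the first claim, and hence part (d).

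Now square (5). Since $\mathbb Ey_j^2=2p_j^2(1-\alpha_j)/\alpha_j\le2p_j/\rho$, the diagonal terms contribute at most $2D^2/\rho$.

For $i\ne j$, write $\mathbf V_i=\mathbf A_i+E_j\mathbf A_i'$ and $\mathbf V_j=\mathbf A_j+E_i\mathbf A_j'$. The four coefficients depend only on $\mathcal S'=\mathcal S\setminus\{i,j\}$, and the primed ones have norm at most $D/(|\mathcal S'|+1)$. Using $\mathbb Ey_i=0$ and $\mathbb E[y_iE_i]=p_i(1-\alpha_i)$, we obtain

$$\mathbb E[y_iy_j\langle\mathbf V_i,\mathbf V_j\rangle]=p_ip_j(1-\alpha_i)(1-\alpha_j)\,\mathbb E\langle\mathbf A_i',\mathbf A_j'\rangle\le p_ip_jD^2\,\mathbb E\frac{\mathbf 1_{i,j\notin\mathcal S}}{(k+1)^2}.$$

These terms sum to at most

$$D^2\,\mathbb E\frac1{k+1}=D^2\int_0^1\prod_j(1-\alpha_js)\,ds\le \frac{D^2}{\sum_j\alpha_j}\le\frac{D^2}{\rho}.\qquad∎$$

**Lemma 3.** *Every convex rule has $B(\rho)\ge e^{-\rho}$. If $\rho\ge2$, $0<\varepsilon<1/3$ and $\varepsilon^3\rho\ge2\log\rho$, some convex rule has*

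$$B(\rho)\le2e^2(1+\varepsilon^{-6})\,\rho^2e^{-(1-3\varepsilon)\rho}.$$

*Proof:* See Appendix A. ∎

**Lemma 4.** *Fix $\beta>1$. For all large $\rho$, every multiplier rule has $B(\rho)+e^{-\rho}>e^{-2\beta\sqrt{\pi\rho}}$.*

**Lemma 5.** *Fix $\varepsilon=1/n$ with an integer $n\ge10$. For all large $\rho$, some multiplier rule has $B(\rho)\le e^{-(2-6\varepsilon)\sqrt{\pi\rho}}$.*

*Proofs:* See Appendix B. ∎

Lemma 3 with $\varepsilon=(2\log\rho/\rho)^{1/3}$ gives (c). Lemmas 4 and 5 give (b). This completes the proof of the theorem. ∎

We next relate the bias to the trained model.

**Assumption 1.** Each $F_m$ is $L$-smooth and $\mu$-strongly convex. At the minimizer $\boldsymbol\theta^*$ of $F$, we have $\|\nabla F_m(\boldsymbol\theta^*)\|\le\zeta$ for all $m$.

**Corollary 1.** *Under Assumption 1, run (1) with $\mathbf v_m(t)=-(\eta/t)\nabla F_m(\boldsymbol\theta(t))$ for some $\eta>0$. For any convex rule, and for the signed rule, $\boldsymbol\theta(t)$ converges almost surely to the minimizer $\boldsymbol\theta_w$ of $F_w=\sum_mw_mF_m$, and*

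$$\|\boldsymbol\theta_w-\boldsymbol\theta^*\|\le b\,\zeta/\mu.$$

*In particular, the signed rule converges to $\boldsymbol\theta^*$ for all arrival rates.*

*Proof:* We use the standard averaging argument. The weights form an integrable stationary ergodic sequence. Fix a small $h>0$ and let $t_n=\lceil e^{nh}\rceil$. By the ergodic theorem and summation by parts, almost surely

$$\sum_{t_n\le t<t_{n+1}}a_m(t)/t\to h\,\mathbb Ea_m,$$

and the same holds with $|a_m|$ in place of $a_m$.

Put $d_n=\|\boldsymbol\theta(t_n)-\boldsymbol\theta_w\|$. For large $n$, Gronwall's inequality bounds the movement within block $n$ by $O(h(1+d_n))$, with a constant independent of $h$. The block therefore acts as one gradient step on $F_w$ of size $h\eta\Pr(\mathcal S\ne\emptyset)$, up to an error $O(h^2(1+d_n))$. Hence

$$d_{n+1}\le(1-ch+O(h^2))\,d_n+O(h^2)$$

for some $c>0$. It follows that $\limsup_t\|\boldsymbol\theta(t)-\boldsymbol\theta_w\|=O(h)$, and we let $h\to0$.

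Finally, $w-(1-b)p$ is a nonnegative vector with sum $b$. Thus $\|\nabla F_w(\boldsymbol\theta^*)\|\le b\zeta$, and strong convexity gives the stated bound. ∎

**Remark 1.** Part (d) uses only independence across MDs and $\mathbb E[c_mE_m]=1$. By Kac's recurrence theorem [15], this identity holds for every stationary ergodic arrival process with positive rate. The signed rule is therefore unbiased for bursty arrivals as well.

**Remark 2.** For $M\ge2$, no convex rule is exactly unbiased even on a small open set of rates. Bounded weights make $\mathbb Ea_m$ a convergent power series in the variables $1-\alpha_j$. The identity $\mathbb Ea_m=p_m\Pr(\mathcal S\ne\emptyset)$ would then extend to all rates, and it contradicts $\mathbb Ea_m\le\alpha_m$ as $\alpha_m\to0$.

## V. Numerical Examples

The values in this section come from closed forms; no training experiments were run.

Take two MDs with equal shares and rates $1$ and $1/2$. The slower MD has effective share $1/4$ under plain averaging. Under the rule of [3] it has $\frac12\sum_{c\ge1}2^{-c}\frac c{c+1}=1-\log2\approx0.307$. Under the signed rule it has $1/2$.

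The Bernoulli experiment of [3] has $40$ MDs with equal shares, ten at each of the rates $1$, $1/5$, $1/10$ and $1/20$, so $\rho=2$. The normalizer $C=\sum_mp_mc_mE_m$ has mean $1$, variance $0.4$ and third central moment $0.429375$. For an MD with rate one, the Cauchy–Schwarz inequality gives

$$\frac{w_m}{p_m}=\mathbb E\frac1C=1+\mathbb E\frac{(C-1)^2}{C}\ge1+\frac{0.4^2}{0.4+0.429375}>1.19.$$

These MDs receive at least 19% more than their share.

A simple rule shows where the square root in Theorem 1(b) comes from. Take equal shares and $\rho\ge1$. Let a participant choose $W_m=1$ with probability $\min\{1,\sqrt\rho\,x_m\}$, and a vanishingly small multiplier otherwise. By (3), an MD chooses $W_m=1$ with probability between $(1-e^{-\sqrt\rho})\sqrt\rho/M$ and $\sqrt\rho/M$. Its mean weight is then at least

$$\mathbb E\frac1{1+\mathrm{Bin}(M-1,\sqrt\rho/M)}\ge\frac{1-e^{-\sqrt\rho}}{\sqrt\rho}.$$

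Hence this thinning rule has bias at most $1-(1-e^{-\sqrt\rho})^2$.

| $\rho$ | 2 | 5 | 10 | 20 |
|---|---|---|---|---|
| Rule of [3], exact worst case | 0.445 | 0.261 | 0.156 | 0.087 |
| Thinning with equal shares, upper bound | 0.427 | 0.202 | 0.083 | 0.023 |
| Any convex rule, lower bound | 0.135 | 0.0067 | $4.5\cdot10^{-5}$ | $2.1\cdot10^{-9}$ |
| Signed rule | 0 | 0 | 0 | 0 |

## VI. Conclusions

Normalizing cooldown weights costs a worst-case bias of about $2/\rho$. Changing the multiplier can lower it to $e^{-(2+o(1))\sqrt{\pi\rho}}$ and no further. General nonnegative weights reach $e^{-(1+o(1))\rho}$. The rules that attain these two exponents are asymptotic benchmarks, and we do not claim that they perform well for small $\rho$.

The signed rule has no bias at any margin. Like the rule of [3], it makes no error in a nonempty round when all MDs agree. Finite-time convergence rates for this rule over a noisy channel, and arrivals that are correlated across MDs, remain open.

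## Appendix A: Proof of Lemma 3

*Lower bound.* Take equal shares, $\alpha_1=1$, and $\alpha_m=\rho/M$ for $m\ge2$. Whatever information they use, nonnegative normalized weights satisfy

$$\sum_{m\ge2}w_m\le1-(1-\rho/M)^{M-1}.$$

These MDs hold a share $1-1/M$. Letting $M\to\infty$ gives $B(\rho)\ge e^{-\rho}$.

*Construction.* Let $\delta=\varepsilon^3$. The hypotheses and (2) give $p_m\le\delta$ and $e^{-\rho\delta}\le\rho^{-2}$. Define

$$u_j=\min\{x_j,\delta\},\qquad r=\sum_ju_j,\qquad Z=\sum_j(x_j-u_j).$$

Let $\mathcal G$ be the event that $r>0$ and $Z+\delta/r\le1-2\delta$. With the sum running over present and absent MDs, put

$$\tilde a_m=x_m+u_m\sum_{j\ne m}\frac{p_j-x_j}{\max\{r-u_j,\delta^2\}}.$$

The absent MDs enter only through their total share. The rule uses the weights $\tilde a_m$ on $\mathcal G$, and equal weights otherwise.

On $\mathcal G$ we have $r\ge\delta+2\delta^2$, so each maximum equals $r-u_j$. Hence $\sum_m\tilde a_m=\sum_mx_m+\sum_j(p_j-x_j)=1$. Also, on $\mathcal G$,

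$$\tilde a_m\ge u_m\Big(1+\frac{1-p_m}r-\frac{r+Z}{r-\delta}\Big)=\frac{u_m}{r-\delta}\Big((1-p_m)\Big(1-\frac\delta r\Big)-Z-\delta\Big)\ge0.$$

The rule is therefore convex.

*Bias.* For $j\ne m$, the variable $p_j-x_j$ has mean zero and is independent of $(u_m,r-u_j)$. Thus $\mathbb E\tilde a_m=p_m$. Since $\tilde a_m\le(1+\delta^{-2})x_m$,

$$w_m\ge\mathbb E[\tilde a_m\mathbf 1_{\mathcal G}]\ge p_m-(1+\delta^{-2})\,\mathbb E[x_m\mathbf 1_{\mathcal G^c}].\tag{6}$$

On $\mathcal G^c$, either $r<\varepsilon^2$ or $Z>1-3\varepsilon$.

For the first case, take $s=\rho/\varepsilon$. Then

$$\mathbb Ee^{-su_j}=1-p_j\frac{s\lambda_j}{s+\lambda_j}\big(1-e^{-(s+\lambda_j)\delta}\big)\le\exp\big(-p_j\rho(1-\varepsilon)(1-\rho^{-2})\big).$$

Chernoff's bound for $\sum_{j\ne m}u_j$, which is independent of $x_m$, gives

$$\mathbb E[x_m\mathbf 1_{r<\varepsilon^2}]\le p_m\,e^{2-(1-2\varepsilon)\rho}.$$

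For the second case, take $s=\rho-1$, so that $\lambda_j/(\lambda_j-s)\le\rho$. Then $\mathbb E[x_me^{sx_m}]\le p_m\rho^2$, and

$$\mathbb Ee^{s(x_j-u_j)}=1+p_j\,e^{-\lambda_j\delta}\frac{s\lambda_j}{\lambda_j-s}\le e^{p_j}.$$

Chernoff's bound now gives

$$\mathbb E[x_m\mathbf 1_{Z>1-3\varepsilon}]\le p_m\,\rho^2e^{2-(1-3\varepsilon)\rho}.$$

Substituting both estimates in (6) proves the lemma. ∎

## Appendix B: Multiplier Rules

Both bounds depend on how well a bounded function can imitate the identity $\mathcal L_\lambda[x]=1$. We use three classical facts.

- *Three-lines theorem:* for a bounded analytic function on a vertical strip, the logarithm of the supremum of its modulus on a vertical line is convex in the position of the line.
- *Phragmén–Lindelöf:* an analytic function of exponential type in a quadrant is bounded if it is bounded on the boundary.
- *Paley–Wiener:* an analytic function that is $O(1/(1+|z|))$ on $\operatorname{Re}z>0$ is the Laplace transform of a function in $L^2(0,\infty)$.

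**Lemma 6.**

*(i) Fix $\beta>1$. For all large $A$, every measurable $g:(0,\infty)\to[0,1]$ satisfies*
$$\sup_{\lambda\ge A}|\mathcal L_\lambda g-1|>e^{-\beta\pi A/2}.$$

*(ii) Fix $0<\varepsilon<1$. There are functions $g_A$ such that $g_A(x)/\min\{x,1\}\to1$ uniformly on $(0,\infty)$ as $A\to\infty$, and, for all large $A$,*
$$\sup_{\lambda\ge A}|\mathcal L_\lambda g_A-1|\le e^{-(1-\varepsilon)\pi A/2}.$$

*Proof:* (i) Suppose that the claim fails for functions $g_n$ and values $A_n\to\infty$. Let

$$H_n(z)=\int_0^\infty(g_n(x)-x)\,e^{-(1+z)x}\,dx.$$

We have $|H_n|\le2$ for $\operatorname{Re}z\ge0$, and $|H_n|\le e^{-\beta\pi A_n/2}$ on $[A_n,\infty)$. The map $y\mapsto A_n\sin y$ sends the strip $0\le\operatorname{Re}y\le\pi/2$ into the closed right half-plane, and sends its right edge to $[A_n,\infty)$. The three-lines theorem gives $|H_n(A_n\sin y)|\le2e^{-\beta A_ny}$ for $y\in[0,\pi/2]$. Hence $|H_n(z)|\le2e^{-\beta z}$ on $[0,A_n]$.

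Let $g$ be a weak-* limit point of $(g_n)$ in $L^\infty$, and let $H$ be the corresponding transform. Then $0\le g\le1$, and $e^{\beta z}H(z)$ is bounded on the positive real axis and on the imaginary axis. By Phragmén–Lindelöf, it is bounded on the right half-plane.

By Paley–Wiener, $H(z)/(1+z)$ is then the transform of a function that vanishes on $[0,\beta]$. That function is $e^{-x}\int_0^x(g(y)-y)\,dy$. So $g(x)=x$ almost everywhere on $[0,\beta]$, which contradicts $g\le1$.

(ii) Put $a=(1-\varepsilon)A$ and

$$\Phi_0(z)=\frac{\cosh(a\arccos(z/A))}{\cosh(\pi a/2)},\qquad\Phi(z)=e^{-\varepsilon z}\Phi_0(z).$$

Since $\cosh$ is even, $\Phi_0$ is analytic off $(-\infty,-A]$. We have $\Phi_0(0)=1$. For $\operatorname{Re}z\ge0$, the real part of the arccosine lies in $[0,\pi/2]$, so $|\Phi_0|\le1$. On $[A,\infty)$ the arccosine is imaginary, so $|\Phi|\le2e^{-\varepsilon A-\pi a/2}$ there.

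By Paley–Wiener,

$$\frac{1-\Phi(z)}z=\frac{1-e^{-\varepsilon z}}z+e^{-\varepsilon z}\,\frac{1-\Phi_0(z)}z$$

is the transform of a real $\psi\in L^2$ with $\psi=1$ on $[0,\varepsilon]$. For real $y$,

$$\Phi_0(iy)=\cos\varphi-i\tanh(\pi a/2)\sin\varphi,\qquad\varphi=a\operatorname{arsinh}(y/A).$$

Thus $|1-\Phi(iy)|\le\min\{2,|y|\}$, and $\Phi(iy)\to e^{-iy}$ as $A\to\infty$. Dominated convergence and Plancherel's theorem give $\psi\to\mathbf 1_{[0,1]}$ in $L^2$.

The primitive $\Psi(x)=\int_0^x\psi$ therefore equals $x$ on $[0,\varepsilon]$ and satisfies

$$|\Psi(x)-\min\{x,1\}|\le o(1)\sqrt x,\qquad\mathcal L_\lambda\Psi=1-\Phi(\lambda).$$

Let $g_A=\Psi$ on $(0,2]$ and $g_A=1$ elsewhere. For large $A$ and $\lambda\ge A$, this truncation changes $\mathcal L_\lambda$ by at most $(1+2A)e^{-2A}$. Since $2>\pi/2$, both claims follow. ∎

### A. Proof of Lemma 4

Let $\ell=\sqrt{\pi\rho}$ and $\epsilon=B(\rho)+e^{-\rho}$. Suppose that $\epsilon\le e^{-2\beta\ell}$. By (2), $\mathbb Ea_m\ge(1-\epsilon)p_m$ in every system with margin $\rho$.

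*Scores.* Take equal shares, with $M$ divisible by four. Give each participant the score $X_m/W_m$, where the $X_m$ are independent unit exponentials. Given the multipliers, $a_m$ is the probability that $m$ has the lowest score.

For an MD with rate $\lambda/M$, let $G_\lambda(s)/M$ be the probability that it is present with score at most $s$. The function $G_\rho$ is continuous and strictly increasing. We relabel all scores through it, so that $G_\rho(s)=s$ on $[0,\rho)$.

*Comparing two rates.* Fix $\lambda\ge\rho$ and put $\Delta(s)=G_\lambda(s)-s$. Let $\nu M$ of the MDs have rate $\lambda/M$, and let the others have rate $\rho/M$. An MD of the second kind has

$$M\,\mathbb Ea_m=\int_0^\rho\Big(1-\frac sM\Big)^{(1-\nu)M-1}\Big(1-\frac{G_\lambda(s)}M\Big)^{\nu M}ds=J(\nu)+O_\lambda(1/M),$$

where $J(\nu)=\int_0^\rho e^{-s-\nu\Delta(s)}ds$. Up to errors $O_\lambda(1/M)$, we have

$$J(0)\le1,\qquad J(1/4)\ge1-\epsilon,\qquad J(1/2)\le1+\epsilon.$$

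The last bound holds because the other half of the MDs receives mean total weight at least $(1-\epsilon)/2$. Taking the second difference $J(0)-2J(1/4)+J(1/2)$ gives, for all large $M$,

$$\int_0^\rho e^{-s}\big(1-e^{-\Delta(s)/4}\big)^2ds\le4\epsilon.\tag{7}$$

Let $I=[\ell-\frac12,\ell+\frac12]$. If $|\Delta|>2$ at a point of $I$, monotonicity of $G_\lambda$ gives $|\Delta|>1$ on an adjacent interval of length one. The left side of (7) is then at least an absolute constant times $e^{-\ell}$, which is impossible for large $\rho$. So $|\Delta|\le2$ on $I$, and there $|1-e^{-\Delta/4}|\ge|\Delta|/7$. By (7) and the Cauchy–Schwarz inequality,

$$\Big|\int_IG_\lambda(s)\,ds-\ell\Big|\le18\,e^{\ell/2}\sqrt\epsilon\le18\,e^{-(2\beta-1)\ell/2}.\tag{8}$$

*Passing to the limit.* For a participant, define

$$h_M(x)=\int_I\Pr\big(\text{score}\le s\mid c=\lceil Mx\rceil\big)\,ds.$$

This function takes values in $[0,1]$ and does not depend on $\lambda$. Moreover,

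$$\int_IG_\lambda(s)\,ds=\lambda^2\int_0^\infty(1-\lambda/M)^{\lceil Mx\rceil-1}h_M(x)\,dx.$$

The kernel converges to $e^{-\lambda x}$ in $L^1$. By (8), a weak-* limit point $h$ of $(h_M)$ therefore satisfies $|\mathcal L_\lambda h-\ell|\le18e^{-(2\beta-1)\ell/2}$ for every $\lambda\ge\rho$.

Put $g(x)=h(x/\ell)$ and $A=\rho/\ell=\ell/\pi$. For $\ell\ge18$, the scaling property of $\mathcal L$ gives

$$\sup_{\lambda\ge A}|\mathcal L_\lambda g-1|\le e^{-(2\beta-1)\pi A/2}.$$

Since $2\beta-1>1$, this contradicts Lemma 6(i) for large $\rho$. ∎

### B. Proof of Lemma 5

If every MD $j$ had an exponential score of rate $p_j$, MD $m$ would have the lowest score with probability $p_m$. We approximate these score laws on $(0,2\ell]$, where $\ell=\sqrt{\pi\rho}$, and then cancel the first-order effect of the approximation error. Below, constants depend only on $\varepsilon$. All estimates are uniform over shares $p\le1/\rho$, values $\lambda\ge\rho$ and $x>0$.

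*Layers.* For $0\le i\le2n$, put

$$s_i=i\varepsilon\ell,\qquad\gamma_i=1-\varepsilon+\frac{i\varepsilon^2}4,\qquad\tau_i=\frac{1-e^{-ps_i}}p=(1+o(1))s_i.$$

Let $Q_0=0$. For $i\ge1$, use Lemma 6(ii) with $A_i=\rho\gamma_i/s_i\to\infty$ to define

$$Q_i(x)=\frac{\tau_i\gamma_i}{s_i}\,g_{A_i}\Big(\frac{s_ix}{\gamma_i}\Big)=(1+o(1))\min\{s_ix,\gamma_i\}.$$

The ratios $s_{i+1}/s_i$ and $\gamma_{i+1}/\gamma_i$ exceed one and do not depend on $\rho$. For large $\rho$, therefore,

$$0=Q_0\le Q_1\le\dots\le Q_{2n}\le1-\varepsilon/4.$$

Lemma 6(ii) also gives

$$\big|\mathcal L_\lambda Q_i/\tau_i-1\big|\le\omega_i\triangleq\exp\Big(-\frac{(1-2\varepsilon)\ell^2}{2s_i}\Big).$$

For $s$ in the layer $(s_{i-1},s_i]$, let

$$q_0(s,x)=\frac{Q_i(x)-Q_{i-1}(x)}{\tau_i-\tau_{i-1}}.$$

Then $0\le q_0(s,x)=O(x)$, and $\mathcal L_\lambda q_0(s,\cdot)=1+O(\omega_i)$ on this layer. The inequality of arithmetic and geometric means gives

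$$e^{-s_{i-1}}\omega_i\le e^{(\varepsilon-\sqrt{2-4\varepsilon})\ell}\le e^{-\ell},\qquad e^{-s_{i-1}}\omega_i^2\le e^{-(2-5\varepsilon)\ell}.\tag{9}$$

*First-order correction.* Put $x_0=2\ell/\rho$, and define

$$d(x)=\int_0^{2\ell}e^{-s}\big(x-q_0(s,x)\big)ds,\qquad q(s,x)=q_0(s,x)+\frac{d(x)}{1-e^{-1}}\,\mathbf 1_{s\le1,\ x\le x_0}.$$

We have $d(x)=O(x)$ for all $x$. Since $s_1x_0=2\pi\varepsilon<\gamma_1$, we have $q_0(s,x)=(1+o(1))x$ on the first layer when $x\le x_0$. Hence $d(x)=o(1)\,x$ for $x\le x_0$. For large $\rho$, it follows that $q\ge0$ and $\int_0^{2\ell}e^{-ps}q(s,x)\,ds\le1$.

By (9), $\mathcal L_\lambda d=O(e^{-\ell})$. Since $\lambda x_0\ge2\ell$, we also have $\mathcal L_\lambda[d\,\mathbf 1_{x>x_0}]=O(\ell e^{-2\ell})$. The error $\xi(s)=\mathcal L_\lambda q(s,\cdot)-1$ therefore satisfies

$$\xi(s)=O(\omega_i+e^{-\ell})\quad\text{for }s\le s_i,\tag{10}$$

$$\int_0^{2\ell}e^{-s}\xi(s)\,ds=-\mathcal L_\lambda[d\,\mathbf 1_{x>x_0}]=O(\ell e^{-2\ell}).\tag{11}$$

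*Scores.* Participant $j$ uses the function $q$ built with $p=p_j$. It draws a score $\sigma_j$ with density $e^{-p_js}q(s,x_j)$ on $(0,2\ell]$, and puts the remaining probability at $\infty$. Absent MDs have score $\infty$. Let $\xi_j$ be the error of MD $j$. By (3), $\sigma_j$ has unconditional density $p_je^{-p_js}(1+\xi_j(s))$ on $(0,2\ell]$. Consequently,

$$\Pr(\sigma_j>s)=e^{-p_js}\big(1-p_j\Delta_j(s)\big),\qquad\Delta_j(s)=\int_0^se^{p_j(s-y)}\xi_j(y)\,dy.$$

By (10), $\Delta_j=O(\ell(\omega_i+e^{-\ell}))=o(1)$ on layer $i$. Changing the order of integration and using (11),

$$\int_0^{2\ell}e^{-s}\Delta_j(s)\,ds=\frac1{1-p_j}\Big(\int_0^{2\ell}e^{-s}\xi_j(s)\,ds-e^{-2\ell}\Delta_j(2\ell)\Big)=O(\ell e^{-2\ell}).\tag{12}$$

Let $P_m$ be the probability that $\sigma_m$ is finite and lowest. Then

$$\frac{P_m}{p_m}=\int_0^{2\ell}e^{-s}\big(1+\xi_m(s)\big)\prod_{j\ne m}\big(1-p_j\Delta_j(s)\big)\,ds.$$

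On layer $i$, the factor multiplying $e^{-s}$ equals

$$1+\xi_m-\sum_{j\ne m}p_j\Delta_j+O\big(\ell^2(\omega_i^2+e^{-2\ell})\big).$$

The linear terms are controlled by (11) and (12), and the remainder by (9). Thus

$$P_m/p_m=1+O\big(\ell^2e^{-(2-5\varepsilon)\ell}\big).\tag{13}$$

*From scores to multipliers.* A participant sets $W_j=e^{-\kappa\sigma_j}$ if its score is finite, and $W_j=p_je^{-\kappa(2\ell+1)}$ otherwise. This is a multiplier rule. Let $0<h\le1$, and let $N$ count the finite scores other than $\sigma_m$. If $\sigma_m$ is finite and all other scores exceed $\sigma_m+h$, then $a_m\ge1-(N+1)e^{-\kappa h}$.

The density of $\sigma_j$ is at most $2p_j$. Hence $\Pr(\sigma_m<\infty)\le4\ell p_m$ and $\mathbb EN\le4\ell$. Given $\sigma_m$, another score falls in $(\sigma_m,\sigma_m+h]$ with probability at most $2h$. Therefore

$$w_m\ge\mathbb Ea_m\ge P_m-4\ell p_m\big(2h+(4\ell+1)e^{-\kappa h}\big).$$

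Choose $h$ and then $\kappa$, depending only on $\rho$, so that the last term is at most $p_me^{-2\ell}$. With (13), this gives $B(\rho)\le e^{-(2-6\varepsilon)\ell}$ for all large $\rho$. ∎
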